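\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{Order of the minimal Wasserstein radius in distributionally robust MPC: stable plants with independent disturbances of bounded kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-stage distributionally robust model predictive control measures transport cost at the constraint outputs of the plant. We ask how large such a Wasserstein ball must be to contain every sequence of independent disturbances with given means, a given covariance and kurtosis at most $\kappa$, when the law may otherwise change at every step. For every Schur stable plant and long horizons, the minimal radius per step is of order $\int s(u)^2\min\{1,\kappa u\}\,du$, where $s$ is the decreasing rearrangement of the singular values of the frequency response. The upper constant is absolute, and the lower one depends only on the state dimension. The upper bound has a finite-horizon form for all plants and for covariances that vary within a fixed ratio. For a lag with time constant $\tau$ and fixed $\kappa$, the radius per step is of order $\log\tau$, against $\tau$ for a ball centered at a fixed number of sample trajectories. The proof uses a Gaussian coupling whose error in coordinate $i$ is controlled by the first $i$ coordinates alone.
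\end{abstract}

\section{Introduction}

Distributionally robust model predictive control (MPC) optimizes against the worst disturbance law in an ambiguity set. The size of this set determines both the validity of the guarantees and the amount of constraint tightening.

Two constructions are common. Moment-based sets \cite{vanparys,sun} need little statistical information, but they must allow for every law with the given moments. Wasserstein balls \cite{esfahani,mark,aolaritei} can be much smaller. Their radius, however, is usually justified by concentration of an empirical measure \cite{fournier}, which requires repeated samples from one law.

Zheng, Huang and Zhu \cite{source} proposed a two-stage scheme (TSDR-MPC) for independent disturbances with time-varying means and covariances. Its distinctive feature is that the transport cost is measured after the disturbance has passed through the plant to the constraint outputs. Their analysis assumes that the ball contains the true law \cite[Assumption 2]{source}. Concentration does not justify this when the law changes at every step. We therefore ask which radius makes the assumption true if only the means and covariances are tracked, and how much the disturbance-to-constraint metric saves.

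This is a question about Gaussian approximation of a whole trajectory. For partial sums in the uniform norm, it is the subject of the Koml\'os--Major--Tusn\'ady theorem and its extensions \cite{kmt,zaitsev}. Wasserstein rates in the central limit theorem were obtained by Rio \cite{rio} in one dimension and in \cite{zhai,emz,bonis} in higher dimensions. The closest results are recent. Fang, Su, Wang and Wang \cite{fang} prove sharp fourth-moment bounds for a general covariance matrix, and Ruan \cite{ruan} constructs one coupling with an error bound for each coordinate. In our problem there are at least as many coordinates as summands, so most coordinates need not be close to Gaussian. We need a bound for the coordinates that the plant amplifies which is unaffected by all the others. To our knowledge, this ordered bound and the resulting two-sided formula for linear plants are new.

The contributions are the following.

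1) Ordered Gaussian coupling: An isotropic sum of independent vectors with finite fourth moments can be coupled with a Gaussian vector so that the error in coordinate $i$ is bounded in terms of the first $i$ coordinates only (Theorem \ref{thm:coupling}).

2) A valid radius for every plant and horizon: For independent disturbances with bounded kurtosis and covariances within a fixed ratio, we give an explicit radius around the moment-matched Gaussian law (Theorem \ref{thm:upper}). No density or slow variation is assumed.

3) Optimality for every stable plant: Over long horizons, no center allows a radius that is smaller by more than a factor depending on the state dimension and the covariance ratio. This holds uniformly in the plant and in the kurtosis bound (Theorem \ref{thm:lower}).

4) Consequences for control: We bound the conservatism of the two-stage cost (Theorem \ref{thm:cost}). Under any feedback, the disturbance is equivalent to Gaussian noise plus a measurement error of the size of the radius. For contractive loops this bounds the violation frequency (Theorem \ref{thm:closed}).

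Section \ref{sec:problem} states the problem. Section \ref{sec:radius} determines the radius, and Section \ref{sec:performance} derives the performance bounds. Section \ref{sec:example} gives examples, and Section \ref{sec:conclusion} concludes. No theorem of \cite{source} is used in the proofs.

\section{Problem Statement}\label{sec:problem}

\subsection{System Dynamics}

Consider the system and state constraints
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad \mathcal X=\{x:F_0x+G_0\le0\},
\end{equation}
with $x_k\in\R^{n_x}$ and $w_k\in\R^{n_w}$. Any pre-stabilizing gain is absorbed in $A$. As in \cite{source}, stacking $x_1,\dots,x_N$ gives $\bar x=\bar Ax_0+\bar B\bar u+\bar D\bar w$, and the constraints become $F\bar x+G\le0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Fix $\bar\Sigma\succ0$, $\kappa\ge3$ and $\chi\ge1$.

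\begin{assumption}\label{ass:noise}
(a) The $w_k$ are independent, with means $\mu_k$ and covariances $\Sigma_k\preceq\bar\Sigma$, and
\[
\E\langle\theta,w_k-\mu_k\rangle^4\le\kappa(\theta^T\Sigma_k\theta)^2\quad\text{for all }\theta.
\]
(b) $\Sigma_k\succeq\bar\Sigma/\chi$ for all $k$.
\end{assumption}

Let $\PP$ be the law of $\bar w$, and let $\PP^G$ be the Gaussian law with the same mean and covariance.

\subsection{Ambiguity Set}

Let $C=\operatorname{diag}(C_0,\dots,C_0)$ with $C_0\succ0$. The transport cost and ambiguity set of \cite{source} are
\[
W_C(\PP,\QQ)=\inf\tfrac12\E|C^{1/2}F\bar D(\bar w-\bar w')|^2,\qquad
\mathcal P_\varepsilon(\QQ)=\{\PP':W_C(\PP',\QQ)\le\varepsilon\},
\]
where the infimum is over couplings of $\bar w\sim\PP$ and $\bar w'\sim\QQ$. The function $\sqrt{W_C}$ satisfies the triangle inequality. We do not require $F\bar D$ to be injective.

The \emph{minimal radius} $\varepsilon_N^*(\kappa)$ is the infimum of those $\varepsilon$ for which some ball $\mathcal P_\varepsilon(\QQ)$ contains all laws that satisfy Assumption \ref{ass:noise}(a) with $\mu_k=0$ and $\Sigma_k=\bar\Sigma$. The center $\QQ$ is arbitrary. By translation, any other given means lead to the same number.

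Define
\[
H_j=C_0^{1/2}F_0A^{j-1}D\bar\Sigma^{1/2},\qquad H(z)=C_0^{1/2}F_0(zI-A)^{-1}D\bar\Sigma^{1/2}.
\]
Let $L_N$ be the lower triangular block Toeplitz matrix with first block column $H_1,\dots,H_N$. In the variables $\xi_k=\bar\Sigma^{-1/2}(w_k-\mu_k)$, the transport cost is $\frac12|L_N(\xi-\xi')|^2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $L_{2N}$, the matrix for the doubled horizon, and put
\begin{equation}\label{eq:LambdaN}
\Lambda_N(\kappa)=\frac1{2N}\sum_i s_i^2\min\Big\{1,\frac{\kappa i}{2N}\Big\}.
\end{equation}

For Schur stable $A$, let $\mathcal N(y)$ be the average over $\omega\in[-\pi,\pi]$ of the number of singular values of $H(e^{\ii\omega})$ that exceed $y$. Put $s(u)=\inf\{y\ge0:\mathcal N(y)\le u\}$ and
\begin{equation}\label{eq:Lambda}
\Lambda(\kappa)=\int_0^{n_w}s(u)^2\min\{1,\kappa u\}\,du.
\end{equation}
As $\kappa\to\infty$, $\Lambda(\kappa)$ increases to the squared $\mathcal H_2$ norm of $H$. For finite $\kappa$, the contribution of a narrow peak is discounted in proportion to its bandwidth.

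\begin{lemma}\label{lem:limit}
If $A$ is Schur stable, then $\Lambda_N(\kappa)\to\Lambda(\kappa)$ as $N\to\infty$.
\end{lemma}

The center used in \cite{source} is supported on $n$ sample trajectories. Such a center has the following limitation.

\begin{proposition}\label{prop:empirical}
If the $w_k$ are independent Gaussian vectors with covariance $\bar\Sigma$ and $\QQ$ is supported on $n$ points, then
\[
W_C(\PP,\QQ)\ge\tfrac12\|L_N\|_F^2-\|L_N\|^2\log n.
\]
\end{proposition}

Both statements are proved in Appendix \ref{app:first}. For a stable plant, a center with subexponentially many trajectories thus needs the same asymptotic radius per step as a point mass at the mean.

\subsection{Two-Stage Distributionally Robust MPC}

We consider costs of the form
\[
V(\bar u,\bar w)=V_0(\bar u)+\bar x^T\bar Q\bar x+V_c(F\bar x+G).
\]
Here $V_0\ge0$ collects deterministic terms, such as the input cost and a nominal terminal cost. We assume $0\preceq\bar Q\preceq\varrho F^TCF$; such a $\varrho$ exists if $\mathcal X$ is nonempty and bounded. The second-stage value $V_c\ge0$ is convex and $L_c$-Lipschitz in the norm $|C^{1/2}\cdot|$. In \cite{source}, $V_c(q)=h^T\max\{q,0\}$. The controller solves
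\begin{equation}\label{eq:mpc}
\min_{\bar u\in\mathcal U'}J_\varepsilon(\bar u),\qquad J_\varepsilon(\bar u)=\sup_{\PP'\in\mathcal P_\varepsilon(\QQ)}\E_{\PP'}V(\bar u,\bar w),
\end{equation}
where $\mathcal U'$ is the set of admissible input sequences. Our task is to choose $\QQ$ and $\varepsilon$.

\section{Minimal Radius of the Ambiguity Set}\label{sec:radius}

We first prove a coupling theorem for general sums. We then apply it in the singular basis of $L_N$, and finally show that the result cannot be improved.

\subsection{An ordered Gaussian coupling}

Let $X_1,\dots,X_N$ be independent centered vectors in $\R^d$ with finite fourth moments and $\sum_k\E X_kX_k^T=I$. Put $Z=\sum_kX_k$. Let $X_k'$ be independent copies, and define
\[
\Delta_k=X_k'-X_k,\qquad \nu=\tfrac12\sum_k\operatorname{law}(\Delta_k).
\]
The measure $\nu$ is symmetric and $\int\delta\delta^Td\nu(\delta)=I$. With $\Pi_i$ the projection onto the first $i$ coordinates, set
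\[
\beta_i=\Big\|\int|\Pi_i\delta|^2(\Pi_i\delta)(\Pi_i\delta)^T\,d\nu(\delta)\Big\|>0.
\]

\begin{theorem}\label{thm:coupling}
There is a coupling of $Z$ with a standard Gaussian vector $\Gamma$ such that
\[
\E(Z_i-\Gamma_i)^2\le200\beta_i\quad\text{for all }i=1,\dots,d.
\]
\end{theorem}

Gaussian interpolation combined with truncated resampling is the method of Bonis \cite{bonis}, who builds on \cite{lnp}. We add three steps. Each increment is traversed one coordinate at a time, in the spirit of the Knothe--Rosenblatt map, until it becomes too long. The rest of the increment is controlled by semiconcavity of the dual potential. Time-dependent weights then let each coordinate accumulate its error on its own time scale.

\begin{proof}
\emph{1) Reduction.} It suffices to prove that, for all $\lambda_1,\dots,\lambda_d>0$,
\begin{equation}\label{eq:weighted}
\min_{\text{couplings}}\E\sum_i\lambda_i(Z_i-\Gamma_i)^2\le200\sum_i\lambda_i\beta_i.
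\end{equation}
Indeed, the vectors $(\E(Z_i-\Gamma_i)^2)_i$ over all couplings form a compact convex set. If it missed $\{x:x_i\le200\beta_i\ \forall i\}$, strict separation would give nonnegative weights violating \eqref{eq:weighted}, and hence also positive ones.

We may assume that each $X_k$ takes finitely many values. To see this, approximate $X_k$ in $L^4$ by its conditional expectations on finite partitions of $\R^d$. Multiply by the inverse square root of the total covariance, which tends to $I$. Both sides of \eqref{eq:weighted} converge.

\emph{2) Interpolation.} For $0<t<1$, define
\begin{gather*}
\rho_i(t)=\min\{1,\beta_i/t\},\qquad m_i(t)=\int\delta_i^2\,\mathbf 1\{|\Pi_i\delta|^2>t\}\,d\nu,\\
v_i(t)=\frac1{\sqrt t}\Big(\sqrt{\frac{2\beta_i}{1-t}}+\sqrt{\beta_i}+\frac32\rho_i(t)\Big),\qquad q_i(t)=\sqrt{\beta_i}+\int_0^tv_i.
\end{gather*}
For $\theta$ in the range of $\Pi_i$, isotropy and the definition of $\beta_i$ give
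\begin{equation}\label{eq:key}
\int\langle\theta,\delta\rangle^2\min\{1,|\Pi_i\delta|^2/t\}\,d\nu\le\rho_i(t)|\theta|^2.
\end{equation}
In particular $m_i\le\rho_i$. We also have
\begin{equation}\label{eq:integrals}
\int_0^1m_i\le\beta_i,\qquad q_i(1)\le(1+\sqrt2\pi+2+6)\sqrt{\beta_i}\le14\sqrt{\beta_i}.
\end{equation}

Take $\Gamma$ independent of all $X_k,X_k'$. Put $Y_t=\sqrt{1-t}\,Z+\sqrt t\,\Gamma$ and $\lambda_i(t)=\lambda_iq_i(1)/q_i(t)$. Let $W(t)$ be the optimal transport cost between the laws of $Y_t$ and $Z$ for the cost $\sum_i\lambda_i(t)(y_i-z_i)^2$. Then $W$ is continuous on $[0,1]$, $W(0)=0$, and $W(1)$ is the left side of \eqref{eq:weighted}.

Fix $t\in(0,1)$. By Kantorovich duality \cite[Theorem 5.10]{villani}, there is a function $\psi$ on the finite support of $Z$ such that
\[
\varphi_r(y)=\min_z\Big\{\sum_i\lambda_i(r)(y_i-z_i)^2-\psi(z)\Big\},\qquad \Phi(r)=\E\varphi_r(Y_r)+\E\psi(Z)
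\]
satisfy $\Phi(r)\le W(r)$ for all $r$, with equality at $r=t$. Write $Y=Y_t$, $\varphi=\varphi_t$ and $a=\sqrt{1-t}$. Since $Y$ has a density, the minimizer $z(Y)$ is almost surely unique. Put $p=\nabla\varphi(Y)$ and $e_i=\|Y_i-z_i(Y)\|_2$, so that $\|p_i\|_2=2\lambda_i(t)e_i$. The difference quotients of $r\mapsto\varphi_r(Y_r)$ near $t$ are bounded by a polynomial in $|\Gamma|$. Therefore
\begin{equation}\label{eq:dini}
\limsup_{r\uparrow t}\frac{W(t)-W(r)}{t-r}\le\Phi'(t)=\sum_i\lambda_i'(t)e_i^2-\frac{\E\langle p,Z\rangle}{2a}+\frac{\E\langle p,\Gamma\rangle}{2\sqrt t}.
\end{equation}

\emph{3) Resampling.} Split $\delta=\delta^-+\delta^+$, where $\delta_i^-=\delta_i\mathbf 1\{|\Pi_i\delta|^2\le t\}$. Exchanging $X_k$ and $X_k'$ maps $(Y,\Delta_k)$ to $(Y+a\Delta_k,-\Delta_k)$. Hence
\[
\E\varphi(Y+a\Delta_k^-)=\E\varphi(Y+a\Delta_k^+).
\]
Keeping $z=z(Y)$ in the definition of $\varphi$ shows that $\varphi(Y+y)\le\varphi(Y)+\langle p,y\rangle+\sum_i\lambda_i(t)y_i^2$ for all $y$. It follows that
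\begin{equation}\label{eq:semi}
\sum_k\E[\varphi(Y+a\Delta_k^-)-\varphi(Y)]\le a\sum_k\E\langle p,\Delta_k^+\rangle+2a^2\sum_i\lambda_i(t)m_i(t).
\end{equation}

We evaluate the left side one coordinate at a time. For a given $i$ and $s\in[0,1]$, let
\[
S_s\delta=(\delta_1,\dots,\delta_{i-1},s\delta_i,0,\dots,0),\qquad \eta_s(\delta)=aS_s\delta/\sqrt t,\qquad \mathcal E(\eta)=e^{\langle\eta,\Gamma\rangle-|\eta|^2/2}.
\]
If $\delta_i^-\ne0$, then $\delta^-$ agrees with $\delta$ in the first $i$ coordinates, and $|\eta_s(\delta)|^2\le a^2|\Pi_i\delta|^2/t\le1$. The increment of $\varphi$ along the $i$th segment is $a\Delta_{ki}^-\int_0^1\partial_i\varphi(Y+aS_s\Delta_k)\,ds$. Conditionally on all $X_k,X_k'$, shifting $\Gamma$ by $\eta$ multiplies its density by $\mathcal E(\eta)$. The left side of \eqref{eq:semi} therefore equals
\[
a\sum_k\E\langle p,\Delta_k^-\rangle+a\sum_{k,i}\E[p_iT_{ki}],\qquad T_{ki}=\Delta_{ki}^-\int_0^1\big(\mathcal E(\eta_s(\Delta_k))-1\big)\,ds.
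\]
The copies $X_k'$ are centered and independent of $Y$, so $-\E\langle p,Z\rangle=\sum_k\E\langle p,\Delta_k^-+\Delta_k^+\rangle$. Substitution in \eqref{eq:dini} gives
\begin{equation}\label{eq:derivative}
\Phi'(t)\le\sum_i\big(\lambda_i'(t)e_i^2+\E[p_iU_i]+\lambda_i(t)m_i(t)\big),\qquad
U_i=\frac1a\sum_k\Delta_{ki}^+-\frac1{2a}\sum_kT_{ki}+\frac{\Gamma_i}{2\sqrt t}.
\end{equation}

\emph{4) Proof that $\|U_i\|_2\le v_i(t)$.} Isotropy gives $\int\delta_i\langle S_{1/2}\delta,\Gamma\rangle\,d\nu=\Gamma_i/2$. Thus $U_i=U^{(1)}-U^{(2)}+U^{(3)}-U^{(4)}$, where
\begin{gather*}
U^{(1)}=\frac1a\sum_k\Delta_{ki}^+,\qquad U^{(2)}=\frac1{2a}\sum_k(T_{ki}-\E[T_{ki}\mid\Gamma]),\qquad U^{(3)}=\frac1{\sqrt t}\int\delta_i^+\langle S_{1/2}\delta,\Gamma\rangle\,d\nu,\\
U^{(4)}=\frac1a\int_0^1R_s\,ds,\qquad R_s=\int\delta_i^-\big(\mathcal E(\eta_s(\delta))-1-\langle\eta_s(\delta),\Gamma\rangle\big)\,d\nu.
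\end{gather*}
The summands of $U^{(1)}$ are independent and symmetric, so $\|U^{(1)}\|_2^2=2m_i/a^2\le2\beta_i/(ta^2)$.

Given $\Gamma$, the $T_{ki}$ are independent over $k$. Moreover $\E(\mathcal E(\eta)-1)^2=e^{|\eta|^2}-1\le2|\eta|^2$ for $|\eta|\le1$. Hence
\[
\|U^{(2)}\|_2^2\le\frac1{4a^2}\sum_k\E T_{ki}^2\le\frac1t\int\delta_i^2|\Pi_i\delta|^2d\nu\le\frac{\beta_i}t.
\]

For a unit vector $\theta$, the Cauchy--Schwarz inequality on $\{|\Pi_i\delta|^2>t\}$ and \eqref{eq:key} give $|\int\delta_i^+\langle S_{1/2}\theta,\delta\rangle d\nu|\le\rho_i$. So $\|U^{(3)}\|_2\le\rho_i/\sqrt t$.

For the last term, write $\eta=\eta_s(\delta)$, $\tilde\eta=\eta_s(\tilde\delta)$ and $x=\langle\eta,\tilde\eta\rangle$. The integrals below are over $|\Pi_i\delta|^2\le t$ and $|\Pi_i\tilde\delta|^2\le t$, where $|x|\le1$. Symmetry of $\nu$ removes the part that is even in $x$:
\[
\E R_s^2=\iint\delta_i\tilde\delta_i(e^x-1-x)\,d\nu\,d\nu=\iint\delta_i\tilde\delta_i(\sinh x-x)\,d\nu\,d\nu.
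\]
Use $|\sinh x-x|\le x^2|\eta||\tilde\eta|/4$ and $2|\delta_i\tilde\delta_i||\eta||\tilde\eta|\le\delta_i^2|\tilde\eta|^2+\tilde\delta_i^2|\eta|^2$. Since $x=a\langle S_s\eta,\tilde\delta\rangle/\sqrt t$, two applications of \eqref{eq:key} give
\[
\E R_s^2\le\frac14\iint\delta_i^2x^2|\tilde\eta|^2\,d\nu\,d\nu\le\frac{a^2\rho_i}{4t}\int\delta_i^2|\eta|^2d\nu\le\frac{a^2\rho_i^2}{4t}.
\]
Thus $\|U^{(4)}\|_2\le\rho_i/(2\sqrt t)$. The four bounds add up to $v_i(t)$.

\emph{5) Integration.} We have $\lambda_i'(t)=-\lambda_i(t)v_i/q_i$ and $2e_i-e_i^2/q_i\le q_i$. So \eqref{eq:derivative} yields
\[
\Phi'(t)\le\sum_i\lambda_i(t)\big(q_i(t)v_i(t)+m_i(t)\big)\le\sum_i\lambda_iq_i(1)\Big(v_i(t)+\frac{m_i(t)}{\sqrt{\beta_i}}\Big).
\]
The right side is integrable and has finitely many discontinuities. By \eqref{eq:dini}, it bounds the upper left Dini derivative of the continuous function $W$ at every $t\in(0,1)$. Integrating and using \eqref{eq:integrals}, we obtain $W(1)\le\sum_i\lambda_iq_i(1)^2\le200\sum_i\lambda_i\beta_i$.
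\end{proof}

\subsection{A sufficient radius}

To apply Theorem \ref{thm:coupling}, we need to know that the directions amplified by the plant cannot concentrate on one time step. This follows from time invariance.

\begin{lemma}\label{lem:leverage}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L_N$, with orthonormal right singular vectors $b_l=(b_l(0),\dots,b_l(N-1))$. If $\sigma_i>0$, then
\[
\max_k\sum_{l\le i}|b_l(k)|^2\le\frac2N\sum_l\log\Big(1+\frac{s_l^2}{\sigma_i^2}\Big).
\]
\end{lemma}

The proof is in Appendix \ref{app:leverage}. From now on, $c_0=6400$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass:noise}, for every $A$ and every $N\ge1$,
\[
W_C(\PP,\PP^G)\le c_0N\Lambda_N(\kappa\chi).
\]
Consequently, for every Gaussian center $\QQ$,
\begin{equation}\label{eq:gelbrich}
\sqrt{W_C(\PP^G,\QQ)}\le\sqrt{W_C(\PP,\QQ)}\le\sqrt{W_C(\PP^G,\QQ)}+\sqrt{c_0N\Lambda_N(\kappa\chi)}.
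\end{equation}
\end{theorem}

\begin{proof}
Let $\zeta_i=\langle b_i,\xi\rangle$ for $i=1,\dots,Nn_w$. Its covariance lies between $I/\chi$ and $I$. Write this covariance as $RR^T$ with $R$ lower triangular. Every leading principal block of $R$ then has singular values in $[\chi^{-1/2},1]$.

The vector $Z=R^{-1}\zeta$ is an isotropic sum of the independent vectors $X_k=R^{-1}(\langle b_l(k),\xi_k\rangle)_l$. Triangularity gives
\[
\E|\Pi_iX_k|^2\le\chi\sum_{l\le i}|b_l(k)|^2.
\]
The kurtosis bound is preserved by linear maps, so
\[
\E\langle\theta,\Delta_k\rangle^4\le(2\kappa+6)(\E\langle\theta,X_k\rangle^2)^2\le4\kappa(\E\langle\theta,X_k\rangle^2)^2.
\]
Apply the Cauchy--Schwarz inequality to $\E[\Delta_{kl}^2\langle\theta,\Delta_k\rangle^2]$ and sum over $l\le i$ and $k$. This gives $\beta_i\le2\kappa\max_k\E|\Pi_iX_k|^2$.

Take $\Gamma$ from Theorem \ref{thm:coupling}. The pair $(\zeta,R\Gamma)$ defines a coupling of $\PP$ and $\PP^G$. For every $i$ we have $|\Pi_iR(Z-\Gamma)|\le|\Pi_i(Z-\Gamma)|$. The $\sigma_i$ decrease, so summation by parts gives
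\[
2W_C(\PP,\PP^G)\le\sum_i\sigma_i^2\,\E(Z_i-\Gamma_i)^2.
\]
Put $K=\kappa\chi$, $x_i=s_i^2$ and $i_0=\lfloor2N/K\rfloor$. Since $L_N$ is a submatrix of $L_{2N}$, we have $\sigma_i^2\le x_i$. The function $x\mapsto x\log(1+x_l/x)$, set to zero at $x=0$, is nondecreasing. Use Lemma \ref{lem:leverage} for $i\le i_0$ and $\E(Z_i-\Gamma_i)^2\le4$ for $i>i_0$. Then
\begin{equation}\label{eq:double}
2W_C(\PP,\PP^G)\le\frac{800K}N\sum_{i\le i_0}\sum_lx_i\log\Big(1+\frac{x_l}{x_i}\Big)+4\sum_{i>i_0}x_i.
\end{equation}
For $l>i$, a term of the double sum is at most $x_l$. For $l\le i$, use $\log(1+y)\le\log b+y/b$ with $b=(i/l)^2\ge1$. The term is then at most $2x_i\log(i/l)+(l/i)^2x_l$. Moreover,
\[
\sum_{l\le i}\log(i/l)\le i,\qquad\sum_{i\ge l}(l/i)^2\le l+1.
\]
The total coefficient of $x_l$ in the double sum is thus at most $(l-1)+2l+(l+1)=4l$ for $l\le i_0$, and at most $i_0$ for $l>i_0$. So \eqref{eq:double} is at most
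\[
6400\sum_lx_l\min\{1,Kl/(2N)\}=2c_0N\Lambda_N(K).
\]

The right inequality in \eqref{eq:gelbrich} is the triangle inequality. The left one is Gelbrich's theorem \cite{gelbrich}, applied to the outputs: among pairs of laws with given means and covariances, the Gaussian pair has the least quadratic transport cost.
\end{proof}

The term $\sqrt{W_C(\PP^G,\QQ)}$ is the Gelbrich distance, an explicit function of the first two moments. In \cite{source} it serves as a lower bound. By \eqref{eq:gelbrich}, it is also an upper bound up to an additive term. One may therefore build $\QQ$ from any estimates of $\mu_k$ and $\Sigma_k$. A bound on their error then gives a valid radius, with no need to learn the shapes of the laws.

\subsection{A matching lower bound}

For a set $E$ of frequencies on the circle, let $|E|$ be its measure with respect to $d\omega/2\pi$. Let $\mathcal J$ be the family of arcs
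\[
J=\{\omega:|\omega-\omega_0|\le\pi2^{-j}\},\qquad |J|=2^{-j},
\]
indexed by $j\ge0$ and by the arguments $\omega_0$ of the eigenvalues of $A$. Distances are taken on the circle, and $\arg0=0$.

\begin{lemma}\label{lem:arcs}
Let $A$ be Schur stable, and let $H\not\equiv0$ have at most $n_x$ nonzero rows and columns. There is a constant $K$ depending only on $n_x$ such that each $J\in\mathcal J$ can be assigned an entry $H_{a_Jb_J}$ and a number $\gamma_J>0$ with the following properties.

(a) On $J$, outside a set of measure at most $|J|/16$, we have $|H_{a_Jb_J}|\ge\gamma_J/K$, and all entries of $H$ have modulus at most $K\gamma_J$.

(b) $\Lambda(\kappa)\le K\sum_{J\in\mathcal J}\gamma_J^2|J|\min\{1,\kappa|J|\}$.
\end{lemma}

The proof is in Appendix \ref{app:arcs}.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $n_x$, such that for every plant with Schur stable $A$, every $\kappa\ge3$ and every $N\ge1$,
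\[
\varepsilon_N^*(\kappa)\ge cN\Lambda(\kappa)-\sum_{j\ge1}j\|H_j\|_F^2.
\]
Consequently,
\begin{equation}\label{eq:main}
c\,\Lambda(\kappa)\le\liminf_{N\to\infty}\frac{\varepsilon_N^*(\kappa)}N\le\limsup_{N\to\infty}\frac{\varepsilon_N^*(\kappa)}N\le c_0\Lambda(\kappa).
\end{equation}
\end{theorem}

Skewness is the classical obstacle to faster Gaussian approximation. The proof modulates it at a resonant frequency of the plant and detects it separately in each dyadic band.

\begin{proof}
The upper bound in \eqref{eq:main} follows from Theorem \ref{thm:upper} with $\chi=1$ and Lemma \ref{lem:limit}. For the lower bound, assume $H\not\equiv0$. The matrices $C_0^{1/2}F_0$ and $D\bar\Sigma^{1/2}$ have rank at most $n_x$. Orthogonal changes of the input and output coordinates preserve the problem, so we may assume that Lemma \ref{lem:arcs} applies. Below, $c_1,c_2,\dots$ are positive constants depending only on $n_x$.

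\emph{1) Two admissible laws.} There are at most $n_x^2$ pairs $(\omega_0,b_J)$. Hence there is a subfamily $\mathcal J_0$, with a common center $\omega_0$ and a common column $b$, such that
\begin{equation}\label{eq:share}
\sum_{J\in\mathcal J_0}\gamma_J^2|J|\min\{1,\kappa|J|\}\ge c_1\Lambda(\kappa).
\end{equation}
One of the sums $\sum_{m=0}^{N-1}\cos^2(\omega_0m)$ and $\sum_{m=0}^{N-1}\sin^2(\omega_0m)$ is at least $N/2$. Accordingly, put $\alpha_m=\sqrt{\kappa-1}\cos(\omega_0m)$ or $\alpha_m=\sqrt{\kappa-1}\sin(\omega_0m)$. Then
\begin{equation}\label{eq:modulation}
\Big|\sum_{m=0}^{N-1}\alpha_me^{-\ii\omega_0m}\Big|\ge\frac N2\sqrt{\kappa-1}.
\end{equation}
Let all components $\xi_{ml}$ be independent, centered and of unit variance. Take $\xi_{mb}$ two-valued with third moment $\alpha_m$; its fourth moment is $1+\alpha_m^2\le\kappa$. Take the other components Gaussian. Let $\xi'$ be standard Gaussian. Both laws belong to the class that defines $\varepsilon_N^*(\kappa)$. Fix any coupling of them, and put $\zeta(\omega)=\sum_{m=0}^{N-1}(\xi_m-\xi_m')e^{-\ii\omega m}$.

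\emph{2) One band.} Fix $J\in\mathcal J_0$ and write $a=a_J$. Remove from $J$ the exceptional set of Lemma \ref{lem:arcs}(a) and the central arc of measure $|J|/16$. The remaining set $E_J$ has measure at least $7|J|/8$. Let $\phi^{(l)}\in\ell^2(\mathbb Z)$ have Fourier transform $\mathbf 1_{E_J}H_{al}/H_{ab}$, and define
\[
y_k=\sum_l\sum_{m=0}^{N-1}\phi^{(l)}_{k-m}\xi_{ml},\qquad k\in\mathbb Z.
\]
Define $y_k'$ from $\xi'$ in the same way. The sequence $\phi=\phi^{(b)}$ has transform $\mathbf 1_{E_J}$. By Parseval's identity,
\[
T_J:=\sum_k\phi_k^2\overline{\phi_k}\,e^{-\ii\omega_0k}
\]
is the product measure of $\{(\omega_1,\omega_2)\in E_J^2:\omega_1+\omega_2-\omega_0\in E_J\}$. With $J$ in place of $E_J$, this measure is at least $\frac34|J|^2$. Each of the three membership conditions removes at most $\frac18|J|^2$, so $T_J\ge\frac38|J|^2$.

Only the components $\xi_{mb}$ have nonzero third moments. By \eqref{eq:modulation},
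\begin{equation}\label{eq:third}
\Big|\sum_ke^{-\ii\omega_0k}\,\E\big[y_k^2\overline{y_k}-y_k'^2\overline{y_k'}\big]\Big|=T_J\Big|\sum_m\alpha_me^{-\ii\omega_0m}\Big|\ge c_2\sqrt\kappa\,N|J|^2.
\end{equation}
Put $v=\sum_{l,k}|\phi_k^{(l)}|^2\le n_xK^4|J|$. Then $\E|y_k|^2\le v$ and $\sum_k\E|y_k|^2=Nv$. Also $|\phi_k|\le|J|$, so $\sum_k|\phi_k|^4\le|J|^3$. Expanding the fourth moment of an independent sum gives
\begin{equation}\label{eq:fourth}
\sum_k\E|y_k|^4\le N(3v^2+\kappa|J|^3)\le c_3N|J|^2(1+\kappa|J|),
\end{equation}
and the same bound holds for $y'$. For complex numbers,
\[
|y^2\overline y-y'^2\overline{y'}|\le\tfrac32|y-y'|(|y|^2+|y'|^2).
\]
The Cauchy--Schwarz inequality, \eqref{eq:third} and \eqref{eq:fourth} now yield
\[
\sum_k\E|y_k-y_k'|^2\ge c_4N|J|\min\{1,\kappa|J|\}.
\]
The transform of $y-y'$ is $\mathbf 1_{E_J}(H\zeta)_a/H_{ab}$. Hence
\[
\E\int_{E_J}|H\zeta|^2\frac{d\omega}{2\pi}\ge c_4K^{-2}N\gamma_J^2|J|\min\{1,\kappa|J|\}.
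\]

\emph{3) Summation.} Each frequency lies in at most four of the sets $E_J$, $J\in\mathcal J_0$. By \eqref{eq:share},
\[
\E\int|H\zeta|^2\frac{d\omega}{2\pi}\ge c_5N\Lambda(\kappa).
\]
The integral is the energy of the full response to $\xi-\xi'$. It equals $|L_N(\xi-\xi')|^2$ plus the energy after time $N$. For each of $\xi$ and $\xi'$, the expected energy after time $N$ is at most $\sum_jj\|H_j\|_F^2$. Thus the two laws satisfy
\[
2W_C\ge c_5N\Lambda(\kappa)-4\sum_jj\|H_j\|_F^2.
\]
If a ball of radius $\varepsilon$ contains both, then $W_C\le4\varepsilon$. This proves the claim with $c=c_5/8$.
\end{proof}

\begin{remark}
The two laws in the proof can follow the same past. The lower bound therefore applies to any center built from past data, even if the future means and covariances are known exactly. Since $\Lambda(\kappa\chi)\le\chi\Lambda(\kappa)$, the radius of Theorem \ref{thm:upper} is asymptotically optimal within a factor $c_0\chi/c$. Letting $\kappa\to\infty$ shows that two moments alone force a radius per step of the order of the squared $\mathcal H_2$ norm.
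\end{remark}

\section{Performance Analysis}\label{sec:performance}

We first bound the conservatism of \eqref{eq:mpc}. Let $J(\bar u)=\E_\PP V(\bar u,\bar w)$ be the true cost of a plan, and let $J^*=\inf_{\mathcal U'}J$. Define
\[
e(r,J)=r\big(L_c+2\sqrt{\varrho J}\big)+\varrho r^2.
\]

\begin{theorem}\label{thm:cost}
(a) Let Assumption \ref{ass:noise} hold, let $\QQ$ be Gaussian, and let $\sqrt\varepsilon$ be at least the right side of \eqref{eq:gelbrich}. Every minimizer $\bar u^*$ of \eqref{eq:mpc} satisfies
\[
J(\bar u^*)\le J_\varepsilon(\bar u^*)\le J^*+e(\sqrt{8\varepsilon},J^*).
\]

(b) Let $\mathcal M$ be the set of laws satisfying Assumption \ref{ass:noise}(a) with $|\mu_k|\le\bar\mu$. Let $J^G(\bar u)$ be the largest expected cost under independent Gaussian disturbances with covariance $\bar\Sigma$ and $|\mu_k|\le\bar\mu$. For every $\bar u$,
\[
J^G(\bar u)\le\sup_{\PP'\in\mathcal M}\E_{\PP'}V(\bar u,\bar w)\le J^G(\bar u)+e\big(\sqrt{2c_0N\Lambda_N(\kappa)},J^G(\bar u)\big).
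\]
\end{theorem}

\begin{proof}
Suppose two laws satisfy $2W_C\le r^2$. Their expectations of $V_c$ differ by at most $L_cr$. By Minkowski's inequality, their values of $(\E\bar x^T\bar Q\bar x)^{1/2}$ differ by at most $\sqrt\varrho\,r$. Their expected costs $J_1,J_2$ therefore satisfy $J_2\le J_1+e(r,J_1)$.

In (a), the ball contains $\PP$ by Theorem \ref{thm:upper}, and each of its members $\PP'$ satisfies $2W_C(\PP,\PP')\le8\varepsilon$. Hence $J\le J_\varepsilon\le J+e(\sqrt{8\varepsilon},J)$ for every plan. Minimize over $\mathcal U'$.

In (b), the first inequality holds because the Gaussian laws belong to $\mathcal M$. For the second, add to each $w_k$ an independent centered Gaussian vector with covariance $\bar\Sigma-\Sigma_k$. The cost is convex in $\bar w$, so its expectation does not decrease. The new disturbance has covariance $\bar\Sigma$, and its kurtosis is at most $\kappa$ because $\kappa\ge3$. Apply Theorem \ref{thm:upper} with $\chi=1$.
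\end{proof}

Part (b) uses only upper bounds on the moments and allows singular covariances. Gaussian noise with the worst bias is thus least favorable up to the stated error.

We now turn to the closed loop over $T$ steps. Write $|x|_*=|C_0^{1/2}F_0x|$. For $m>0$, let $\mathcal X_m=\{x:x+y\in\mathcal X\text{ whenever }|y|_*\le m\}$.

\begin{theorem}\label{thm:closed}
Under Assumption \ref{ass:noise}, the disturbances can be coupled with independent Gaussian vectors $w_k^G$ having the same means and covariances, and with vectors $n_k$ satisfying $n_0=0$ and
\[
\frac1T\sum_{k=1}^T\E|n_k|_*^2\le2c_0\Lambda_T(\kappa\chi),
\]
so that the following statements hold.

(a) For every causal feedback $u_k=\pi_k(x_0,\dots,x_k)$, we have $x_k=\tilde x_k+n_k$, where
\[
\tilde x_{k+1}=A\tilde x_k+B\pi_k(\tilde x_0+n_0,\dots,\tilde x_k+n_k)+Dw_k^G.
\]

(b) Suppose that $u_k=\pi_k(x_k)$. Suppose also that, with respect to $|\cdot|_*$, the maps $B\pi_k$ are $\ell$-Lipschitz and the maps $x\mapsto Ax+B\pi_k(x)$ are $(1-\alpha)$-Lipschitz, where $0<\alpha\le1$. Let $x_k^G$ be the closed-loop state driven by $w^G$ from the same $x_0$. Then
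\[
\frac1T\sum_{k=1}^T\Pr(x_k\notin\mathcal X)\le\frac1T\sum_{k=1}^T\Pr(x_k^G\notin\mathcal X_m)+\Big(1+\frac\ell\alpha\Big)^2\frac{2c_0\Lambda_T(\kappa\chi)}{m^2}.
\]
\end{theorem}

\begin{proof}
Take the coupling from Theorem \ref{thm:upper} with horizon $T$, and set $n_{k+1}=An_k+D(w_k-w_k^G)$. Its transport cost is $\frac12\sum_k\E|n_k|_*^2$, which gives the mean-square bound. Subtracting this recursion from \eqref{eq:plant} gives (a). In (b),
\[
|\tilde x_{k+1}-x_{k+1}^G|_*\le(1-\alpha)|\tilde x_k-x_k^G|_*+\ell|n_k|_*.
\]
Young's convolution inequality gives $\sum_k|x_k-x_k^G|_*^2\le(1+\ell/\alpha)^2\sum_k|n_k|_*^2$. If $x_k\notin\mathcal X$, then $x_k^G\notin\mathcal X_m$ or $|x_k-x_k^G|_*>m$. Markov's inequality completes the proof.
\end{proof}

\begin{remark}
One coupling serves all controllers. It is not causal, so $n_k$ may be correlated with future values of $w^G$. The contraction in (b) is a hypothesis, and we do not claim that it holds for every TSDR-MPC law.
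\end{remark}

\section{Examples}\label{sec:example}

The following examples are analytical. The symbol $\asymp$ denotes equality up to absolute constant factors.

Consider the scalar lag $A=1-1/\tau$ with $\tau\ge2$, $D=\bar\Sigma=1$ and $|x|_*=|x|$. Here $s(u)^2\asymp(\tau^{-2}+u^2)^{-1}$ on $(0,1)$, so
\[
\Lambda(\kappa)\asymp\kappa\log(1+\tau/\kappa).
\]
By \eqref{eq:main}, this is the order of the minimal radius per step over long horizons. In comparison, $\|L_N\|\le\tau$, and $\|L_N\|_F^2\asymp N\tau$ for $N\ge\tau$. By Proposition \ref{prop:empirical}, a center made of $n$ trajectories needs a radius per step of order $\tau$ once $N$ exceeds a constant multiple of $\tau(1+\log n)$.

A Euclidean ball on the disturbances is larger still. The squared Euclidean Wasserstein distance between $N$ independent signs and $N$ standard Gaussians is $(2-2\sqrt{2/\pi})N\ge0.4N$. A ball containing both also contains the translates of its center by $\pm\sqrt{0.1N}\,b_1$. Between these translates, $W_C\ge0.2N\|L_N\|^2$, and $\|L_N\|\to\tau$. For fixed $\kappa$ and large $N$, the three choices compare as follows.

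\begin{center}
\begin{tabular}{llc}
\hline
Metric & Center & Ambiguity per step, measured in $W_C$\\
\hline
Euclidean & any & at least of order $\tau^2$\\
Disturbance-to-constraint & fixed number of trajectories & at least of order $\tau$\\
Disturbance-to-constraint & moment-matched Gaussian & of order $\log\tau$\\
\hline
\end{tabular}
\end{center}

The same saving occurs for any rapidly sampled stable plant. Let $A=e^{T_sA_c}$ with $A_c$ Hurwitz, $T_s\le1/2$ and $\bar\Sigma=T_s\Sigma_c$. Keep $A_c$, $\Sigma_c$, $D$, $F_0$ and $C_0$ fixed. With $S$ the $2N\times2N$ lower shift matrix,
\[
(I-S\otimes A)^{-1}=(I-S\otimes I)^{-1}\big[I+(S\otimes(A-I))(I-S\otimes A)^{-1}\big].
\]
The left side has norm $O(1/T_s)$, so the bracket has norm $O(1)$. The $i$th singular value of the summation matrix $(I-S\otimes I)^{-1}$ is $O(N/i)$. Hence $s_i^2=O(T_s\min\{1/T_s,N/i\}^2)$, and \eqref{eq:LambdaN} gives
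\[
\Lambda_N(\kappa)=O\big(\kappa T_s\log(1/T_s)\big)\quad\text{uniformly in }N.
\]
Meanwhile, the stationary output variance tends to its continuous-time value. Suppose that $\kappa$ and $\varrho$ are fixed, $L_c=O(\sqrt N)$ and $J^G=O(N)$. The error per step in Theorem \ref{thm:cost}(b) is then $O(\sqrt{T_s\log(1/T_s)})$.

The constant $c_0$ is large and has not been optimized. These results give the correct scaling for slow plants and long horizons. They give no numerical improvement for the three-step example in \cite{source}.

\section{Conclusion}\label{sec:conclusion}

For stable plants with independent disturbances of bounded kurtosis and known first two moments, the long-horizon minimal radius in the disturbance-to-constraint metric is given by \eqref{eq:Lambda}, up to factors depending only on the state dimension and the covariance ratio. A Gaussian center attains this order even when the shape of the law changes at every step. This quantifies the benefit of the metric proposed in \cite{source} and shows that a center made of a few sample trajectories forfeits it. Sharp constants, and the removal of the ratio $\chi$ from Theorem \ref{thm:upper}, are not settled here.

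\appendices

\section{Proofs of Lemma \ref{lem:limit} and Proposition \ref{prop:empirical}}\label{app:first}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
Consider the block circulant matrix whose first block column is the $2N$-periodization of $H_1,H_2,\dots$. Since the $H_j$ decay exponentially, it differs from $L_{2N}$ by $O(1)$ in Frobenius norm. By Mirsky's inequality, the ordered singular values of the two matrices differ by $O(1)$ in Euclidean norm. Replacing $L_{2N}$ by the circulant therefore changes $\sqrt{\Lambda_N(\kappa)}$ by $O(N^{-1/2})$.

The singular values of the circulant are those of $H(z)$ at the $2N$th roots of unity. They are uniformly bounded, and their empirical distribution converges by Riemann summation. Their decreasing rearrangements thus converge to $s(u)$ almost everywhere. Dominated convergence gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:empirical}]
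Assume $L_N\ne0$. Let $Y=L_N\xi$, and let $y_1,\dots,y_n$ be the corresponding images of the support of $\QQ$. For $t=1/(2\|L_N\|^2)$, we have $\E\exp(t(2\langle Y,y_j\rangle-|y_j|^2))\le1$. Jensen's inequality gives $\E\max_j(2\langle Y,y_j\rangle-|y_j|^2)\le t^{-1}\log n$. Therefore
\[
2W_C(\PP,\QQ)\ge\E\min_j|Y-y_j|^2\ge\|L_N\|_F^2-2\|L_N\|^2\log n.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:leverage}}\label{app:leverage}

\begin{proof}
Put $M_n=I+L_n^TL_n/\sigma_i^2$. Define the symmetric matrix $S_n$ by
\[
x^TS_nx=\min\{\xi^TM_n\xi:\xi_0=x\}.
\]
Deleting the last input and the last output cannot increase the quadratic form, so $I\preceq S_1\preceq S_2\preceq\cdots$. The trailing principal submatrix of $M_n$ on the blocks $k,\dots,n-1$ is $M_{n-k}$. Thus $S_n$ is the Schur complement of $M_{n-1}$ in $M_n$, and $\det M_{2N}=\prod_{n\le2N}\det S_n$. It follows that
\[
N\log\det S_N\le\log\det M_{2N}=\sum_l\log(1+s_l^2/\sigma_i^2).
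\]
Let $P_k$ be the $k$th diagonal block of $M_N^{-1}$. Restricting to $\xi_0=\dots=\xi_{k-1}=0$ shows that
\[
x^TP_k^{-1}x=\min\{\xi^TM_N\xi:\xi_k=x\}\le x^TS_{N-k}x\le x^TS_Nx.
\]
Hence $\operatorname{tr}(I-P_k)\le\operatorname{tr}(I-S_N^{-1})\le\log\det S_N$. Finally, $I-M_N^{-1}$ has eigenvalue $\sigma_l^2/(\sigma_l^2+\sigma_i^2)$ on $b_l$, so $\sum_{l\le i}b_lb_l^T\preceq2(I-M_N^{-1})$. Take the trace of the $k$th diagonal block.
\end{proof}

\section{Proof of Lemma \ref{lem:arcs}}\label{app:arcs}

\begin{proof}
For $z\in\mathbb C$ and an arc $J$, let $M_z=\max_{\omega\in J}|e^{\ii\omega}-z|$. We use the elementary inequality
\begin{equation}\label{eq:angle}
|e^{\ii\omega}-z|\ge|\omega-\arg z|/\pi.
\end{equation}
The mean over $J$ of $\log(M_z/|e^{\ii\omega}-z|)$ is at most $1+\log4\pi<4$. Indeed, if $M_z>4\pi|J|$, the integrand is at most $\log2$. Otherwise \eqref{eq:angle} bounds it by $\log(4\pi^2|J|/|\omega-\arg z|)$, whose mean is largest when $J$ is centered at $\arg z$.

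Each nonzero entry of $H$ has the form $f(z)=c_f\prod_\zeta(z-\zeta)/\prod_\lambda(z-\lambda)$. Here $\lambda$ runs over the eigenvalues of $A$ with multiplicity, and there are fewer than $n_x$ zeros $\zeta$. Put
\[
f_J=|c_f|\prod_\zeta M_\zeta\Big/\prod_\lambda M_\lambda.
\]
The mean of $|\log(|f|/f_J)|$ over $J$ is at most $8n_x$. Let $\gamma_J$ be the largest $f_J$, and let $H_{a_Jb_J}$ attain it. Markov's inequality and a union bound over at most $n_x^2$ entries give (a) whenever $\log K\ge128n_x^3$.

For (b), take $\omega$ different from the arguments of the eigenvalues, and let $\omega_0$ be the nearest such argument. Choose the arc $J$ with center $\omega_0$ for which $\pi|J|/2<|\omega-\omega_0|\le\pi|J|$. By \eqref{eq:angle}, every eigenvalue satisfies $|e^{\ii\omega}-\lambda|\ge|J|/2$. Hence $M_\lambda\le(1+4\pi)|e^{\ii\omega}-\lambda|$, and
\[
\|H(e^{\ii\omega})\|\le K'\gamma_J,\qquad K'=n_x(1+4\pi)^{n_x}.
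\]
Up to finitely many points, $\{\omega:\|H(e^{\ii\omega})\|>y\}$ is therefore covered by the arcs with $K'\gamma_J>y$. These form at most $n_x$ nested families, and $H$ has rank at most $n_x$. So $\mathcal N(y)\le n_x^2|J(y)|$, where $J(y)$ is a longest such arc, and $\mathcal N(y)=0$ if there is none. Consequently,
\[
\Lambda(\kappa)=\int_0^\infty2y\int_0^{\mathcal N(y)}\min\{1,\kappa u\}\,du\,dy\le n_x^4K'^2\sum_{J\in\mathcal J}\gamma_J^2|J|\min\{1,\kappa|J|\}.
\]
Enlarging $K$ if necessary proves (b).
\end{proof}

\end{document}
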